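# A SHORT PROOF OF A POSTERIORI ERROR ESTIMATES FOR PARABOLIC OPTIMAL CONTROL WITH AN OBSTACLE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^2$ a posteriori error estimates of Li, Liu, Ma and Yan for a distributed parabolic control problem with a constant obstacle. As in their work, the domain is a convex polytope, the control operator is $L^2$-bounded, the state cost is convex, the control cost is uniformly convex, and both costs have Lipschitz derivatives. One lemma, proved with three test functions, serves both the backward Euler scheme and the space-time scheme. We also prove that the control indicator can be restricted to the approximate non-contact set, provided the co-state term satisfies an inverse estimate on the control elements. An example shows that, without such a hypothesis, the restricted estimate can fail to hold uniformly over meshes and bounded sources.

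**Subject classification.** 49J20, 65N30, 65M15.

**Keywords.** parabolic optimal control, obstacle constraint, space-time finite elements, a posteriori error analysis

## 1. Introduction

Adaptive finite element methods for optimal control need computable bounds for the errors in the state, the co-state and the control. For elliptic problems with control constraints such bounds can be found in, for example, [4, 6, 8]. For parabolic problems see [10, 11], and for more recent space-time methods see [3, 7].

Li, Liu, Ma and Yan [9] study a parabolic problem under the constraint $u\ge\alpha$. They discretize it by the backward Euler method and by finite elements on a simplicial mesh of the space-time cylinder. Their main results, Theorems 3.1 and 4.1 of [9], bound the $L^2$ errors by residual indicators. For each scheme they introduce an auxiliary state and co-state, split the control domain into three sets, and carry out two duality calculations whose terms are absorbed one by one.

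In this paper both theorems are derived from a single inequality, Lemma 3.1, which holds for arbitrary approximations. What remains for each scheme is to write down its residuals. The control indicator is an $L^2$ norm of the discrete gradient $r=j'(u_h)+B^*p_h$. Under the assumptions of [9], we prove the estimates with this norm taken over $\{u_h>\alpha\}\cup\{r<0\}$, and hence also with the norm over the whole control domain. No relation between the state and control meshes is needed.

The proofs in [9] also eliminate the region $\{B^*p_h>-j'(\alpha)\}$. This step invokes a finite-dimensional norm equivalence on a solution-dependent part of an element, and so presupposes some structure of $B^*p_h$ that a general $B$ does not provide. We state an explicit sufficient hypothesis, the inverse estimate (5.1), and prove the localized estimates under it. It holds, for instance, for $B=I$ on locally nested meshes satisfying the size condition of [9]. Example 5.1 shows that it cannot simply be omitted.

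Several ingredients come from earlier work. The monotonicity argument for the control is that of [8, 9, 10], and the use of parabolic duality goes back to Eriksson and Johnson [1]. The reduction of a control problem to the residuals of two linear equations is due, in abstract form, to Kohls, Rösch and Siebert [6]; see also Gaspoz, Kreuzer, Veeser and Wollner [4]. These two papers are the closest to Lemma 3.1. They treat a quadratic control cost and measure the control residual through the projection onto the admissible set. Lemma 3.1 allows a nonquadratic cost, and its proof needs no projection, no auxiliary co-state and no absorption by Young's inequality. Apart from the optimality conditions, we quote only linear regularity and interpolation estimates.

The paper is organized as follows. Section 2 recalls the problem and the two schemes. Section 3 contains the basic lemmas and the estimate for the backward Euler scheme. Section 4 treats the space-time scheme, and Section 5 localizes the control indicator.

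Let $\Omega,\Omega_U\subset\mathbb R^n$ ($n\le3$) be bounded convex polytopes, $Q=\Omega\times(0,T)$ and $Q_U=\Omega_U\times(0,T)$. We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, omitting $D$ when it is $Q$ or $Q_U$. The operators $\nabla$ and $\operatorname{div}$ act in $x$. We use the spaces
$$
\mathcal H=\{v\in H^1(Q):v=0\text{ on }\partial\Omega\times(0,T)\},\qquad Z=\mathcal H\cap L^2(0,T;H^2(\Omega)),
$$
and $\|\cdot\|_*$ denotes the norm of the dual of $Z$. The constants $c,C>0$ are independent of the mesh sizes, the time steps, and the data $f,y_0$ below.

## 2. The Control Problem and Its Approximation Schemes

Let $K=\{v\in L^2(Q_U):v\ge\alpha\}$, where $\alpha$ is a constant. The problem is
$$
\min_{u\in K}\ \int_0^T g(y)\,dt+\int_{Q_U}j(u),
$$
subject to
$$
\partial_ty-\operatorname{div}(A\nabla y)=f+Bu\ \text{ in }Q,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0 .
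$$
Here $f\in L^2(Q)$, $y_0\in H_0^1(\Omega)$, and $A\in C^\infty(\bar\Omega)^{n\times n}$ is uniformly positive definite, with transpose $A^*$. The bounded linear operator $B:L^2(\Omega_U)\to L^2(\Omega)$ acts at each time. The functional $g$ is convex, continuously differentiable and bounded below on $L^2(\Omega)$, and
$$
(j'(s)-j'(s'))(s-s')\ge c_0(s-s')^2\qquad\forall s,s'\in\mathbb R, \tag{2.1}
$$
with $c_0>0$. Both $g'$ and $j'$ are Lipschitz with constant $L$; for local Lipschitz conditions see Remark 3.1.

Put $a(z,v)=(A\nabla z,\nabla v)_\Omega$, and for $z,v\in\mathcal H$ define
$$
\begin{aligned}
b(z,v)&=(\partial_tz,v)+\int_0^Ta(z,v)\,dt+(z(0),v(0))_\Omega\\
&=-(z,\partial_tv)+\int_0^Ta(z,v)\,dt+(z(T),v(T))_\Omega .
\end{aligned}\tag{2.2}
$$
The solution and its co-state $(y,p,u)\in\mathcal H\times\mathcal H\times K$ are characterized by (see [12])
$$
\begin{aligned}
b(y,v)&=(f+Bu,v)+(y_0,v(0))_\Omega&&\forall v\in\mathcal H,\\
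b(v,p)&=(g'(y),v)&&\forall v\in\mathcal H,\\
(j'(u)+B^*p,v-u)&\ge0&&\forall v\in K.
\end{aligned}\tag{2.3}
$$

All meshes are conforming, simplicial and uniformly shape regular. States and co-states are approximated by continuous piecewise polynomials of a fixed degree $m\ge1$ that vanish for $x\in\partial\Omega$. Controls are approximated by discontinuous piecewise polynomials of degree $0$ or $1$ on a separate mesh. Elements and faces are denoted by $\tau$ and $l$, and their diameters by $h_\tau$ and $h_l$. If $l$ is a point, $h_l$ is the size of an adjacent element. Brackets $[\cdot]$ denote jumps across interior faces and are zero on boundary faces.

**The backward Euler scheme.** Let $0=t_0<\dots<t_N=T$, and suppose that the values $f(t_i)\in L^2(\Omega)$ are defined. At step $i$, let $V_i^h$ be a state space on $\Omega$ and $K_i^h$ the set of discrete controls $v\ge\alpha$ on $\Omega_U$. The unknowns are $Y^i,P^{i-1}\in V_i^h$ and $U^i\in K_i^h$. We set $P^N=0$, and $Y^0\in H_0^1(\Omega)$ is a given approximation of $y_0$.

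Let $Y_h,P_h\in\mathcal H$ be the piecewise linear interpolants in time of $Y^i,P^i$. On $(t_{i-1},t_i]$ put
$$
\hat Y_h=Y^i,\qquad\tilde P_h=P^{i-1},\qquad U_h=U^i,\qquad\hat f=f(t_i).
$$
On this interval the discrete optimality conditions read
$$
\begin{aligned}
(\partial_tY_h-\hat f-BU_h,v)_\Omega+a(\hat Y_h,v)&=0&&\forall v\in V_i^h,\\
(-\partial_tP_h-g'(\hat Y_h),v)_\Omega+a(v,\tilde P_h)&=0&&\forall v\in V_i^h,\\
(j'(U_h)+B^*\tilde P_h,v-U_h)_{\Omega_U}&\ge0&&\forall v\in K_i^h.
\end{aligned}\tag{2.4}
$$

**The space-time scheme.** Let $W^h\subset\mathcal H$ be a state space on a mesh of $Q$, and $K^h\subset K$ the set of admissible discrete controls on a mesh of $Q_U$. The triple $(y_h,p_h,u_h)\in W^h\times W^h\times K^h$ satisfies
$$
\begin{aligned}
b(y_h,v)&=(f+Bu_h,v)+(y_0,v(0))_\Omega&&\forall v\in W^h,\\
b(v,p_h)&=(g'(y_h),v)&&\forall v\in W^h,\\
(j'(u_h)+B^*p_h,v-u_h)&\ge0&&\forall v\in K^h.
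\end{aligned}\tag{2.5}
$$

## 3. Error Estimates for the Backward Euler Scheme

For $F\in L^2(Q)$, let $SF$ and $S^*F$ solve the forward and the backward equation with source $F$ and zero initial and final value, respectively. Linear parabolic regularity gives
$$
b(SF,v)=(F,v)=b(v,S^*F)\quad\forall v\in\mathcal H,\qquad\|SF\|_Z+\|S^*F\|_Z\le C\|F\|. \tag{3.1}
$$
Indeed, the skew part of $A$ contributes only a first-order term. Testing with the solution and its time derivative gives the $H^1(Q)$ bound [2, §7.1], and elliptic $H^2$ regularity on a convex domain [5, Theorem 3.2.1.2] then applies at almost every time.

The first lemma involves no discretization. The additional function $\bar p$ is there because (2.4) contains both $P_h$ and $\tilde P_h$.

**Lemma 3.1.** *Let $(y,p,u)$ solve (2.3). For arbitrary $y_h,p_h\in\mathcal H$, $u_h\in K$ and $\bar p\in L^2(Q)$, define*
$$
\begin{aligned}
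R_y(v)&=b(y_h,v)-(f+Bu_h,v)-(y_0,v(0))_\Omega,\\
R_p(v)&=b(v,p_h)-(g'(y_h),v),
\end{aligned}
$$
*and let $r=j'(u_h)+B^*\bar p$ and $G=\{u_h>\alpha\}\cup\{r<0\}\subset Q_U$. Then*
$$
\|u_h-u\|+\|y_h-y\|+\|p_h-p\|\le C(\|r\|_G+\rho),
$$
*where $\rho=\|R_y\|_*+\|R_p\|_*+\|p_h-\bar p\|$.*

*Proof.* Put $e=u_h-u$ and $z=SBe$, so that $\|z\|_Z\le C\|e\|$. By (2.3), for all $v\in\mathcal H$,
$$
b(y_h-y-z,v)=R_y(v), \tag{3.2}
$$
$$
b(v,p_h-p)=(g'(y_h)-g'(y),v)+R_p(v). \tag{3.3}
$$
Taking $v=S^*(y_h-y-z)$ in (3.2) gives
$$
\|y_h-y-z\|\le C\rho. \tag{3.4}
$$
Next take $v=z$ in (3.3). Since $(g'(y+z)-g'(y),z)\ge0$ by convexity, (3.4) yields
$$
(Be,p_h-p)\ge(g'(y_h)-g'(y+z),z)+R_p(z)\ge-C\rho\|e\|.
$$
By the definition of $\rho$, a bound of the same form holds with $\bar p$ in place of $p_h$.

Outside $G$ we have $r\ge0$ and $e=\alpha-u\le0$, so $(r,e)\le\|r\|_G\|e\|$. Therefore (2.1) and the inequality in (2.3) give
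$$
\begin{aligned}
c_0\|e\|^2&\le(j'(u_h)-j'(u),e)\\
&=(r,e)-(j'(u)+B^*p,e)-(Be,\bar p-p)\le(\|r\|_G+C\rho)\|e\|.
\end{aligned}
$$
This bounds $\|e\|$, and then (3.4) bounds $\|y_h-y\|$. Finally, $v=S(p_h-p)$ in (3.3) gives $\|p_h-p\|\le C(\|y_h-y\|+\rho)$. $\square$

The next lemma is the usual residual bound, stated so that it applies to both schemes.

**Lemma 3.2.** *Let $D=\Omega$ or $D=Q$, and let $s\in\{1,2\}$. Suppose that a functional*
$$
\ell(v)=\sum_\tau(F,v)_\tau+\sum_l(J,v)_l,
$$
*with square integrable $F$ and $J$, vanishes on the finite element state space of a mesh of $D$. Then, for all $v\in H^s(D)$ vanishing for $x\in\partial\Omega$,*
$$
|\ell(v)|\le C\Big(\sum_\tau h_\tau^{2s}\|F\|_\tau^2+\sum_lh_l^{2s-1}\|J\|_l^2\Big)^{1/2}\|v\|_{H^s(D)}.
$$

*Proof.* The Scott–Zhang interpolant $Iv$ [13] can be chosen to preserve the homogeneous boundary condition. Its local error estimates and the scaled trace inequality give
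$$
\sum_\tau h_\tau^{-2s}\|v-Iv\|_\tau^2+\sum_lh_l^{1-2s}\|v-Iv\|_l^2\le C\|v\|_{H^s(D)}^2 .
$$
Apply the Cauchy–Schwarz inequality to $\ell(v)=\ell(v-Iv)$. $\square$

**Theorem 3.1.** *Under the assumptions of Section 2, the solutions of (2.3) and (2.4) satisfy*
$$
\|U_h-u\|^2+\|Y_h-y\|^2+\|P_h-p\|^2\le C\sum_{i=1}^{10}\eta_i^2 .
$$
*Here $r=j'(U_h)+B^*\tilde P_h$, $G=\{U_h>\alpha\}\cup\{r<0\}$, and, with sums over the state mesh in use at time $t$,*
$$
\begin{aligned}
\eta_1^2&=\|r\|_G^2,\\
\eta_2^2&=\int_0^T\sum_\tau h_\tau^4\|\partial_tP_h+\operatorname{div}(A^*\nabla\tilde P_h)+g'(\hat Y_h)\|_\tau^2\,dt,\\
\eta_3^2&=\int_0^T\sum_lh_l^3\|[A^*\nabla\tilde P_h\cdot\mathbf n]\|_l^2\,dt,\\
\eta_4^2&=\|g'(\hat Y_h)-g'(Y_h)\|^2,\qquad\eta_5^2=\|A^*\nabla(P_h-\tilde P_h)\|^2,\\
\eta_6^2&=\int_0^T\sum_\tau h_\tau^4\|\partial_tY_h-\operatorname{div}(A\nabla\hat Y_h)-\hat f-BU_h\|_\tau^2\,dt,\\
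\eta_7^2&=\int_0^T\sum_lh_l^3\|[A\nabla\hat Y_h\cdot\mathbf n]\|_l^2\,dt,\\
\eta_8^2&=\|\hat f-f\|^2,\qquad\eta_9^2=\|A\nabla(Y_h-\hat Y_h)\|^2,\qquad\eta_{10}^2=\|Y^0-y_0\|_\Omega^2 .
\end{aligned}
$$

*Proof.* Apply Lemma 3.1 to $(Y_h,P_h,U_h)$ with $\bar p=\tilde P_h$. Denote the left sides of the first two equations of (2.4) by $\ell_t^y(v)$ and $\ell_t^p(v)$. By (2.2) and $P_h(T)=0$,
$$
\begin{aligned}
R_y(v)&=\int_0^T\big(\ell_t^y(v)+a(Y_h-\hat Y_h,v)\big)\,dt+(\hat f-f,v)+(Y^0-y_0,v(0))_\Omega,\\
R_p(v)&=\int_0^T\big(\ell_t^p(v)+a(v,P_h-\tilde P_h)\big)\,dt+(g'(\hat Y_h)-g'(Y_h),v).
\end{aligned}
$$
Green's formula on each element puts $\ell_t^y$ and $\ell_t^p$ in the form of Lemma 3.2. Up to sign, $F$ and $J$ are the functions appearing in $\eta_6,\eta_7$ and in $\eta_2,\eta_3$, respectively. Use that lemma with $D=\Omega$ and $s=2$, followed by the Cauchy–Schwarz inequality and the trace bound $\|v(0)\|_\Omega\le C\|v\|_Z$. We obtain
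$$
\|R_y\|_*\le C(\eta_6+\dots+\eta_{10}),\qquad\|R_p\|_*\le C(\eta_2+\dots+\eta_5).
$$
Finally, $\|P_h-\tilde P_h\|\le C\eta_5$ by Poincaré's inequality and the ellipticity of $A$. $\square$

Enlarging $G$ to $Q_U$, or lowering the powers of $h_\tau$ and $h_l$, only weakens this estimate.

**Remark 3.1.** For this scheme [9] assumes only local Lipschitz continuity. The Lipschitz constant of $j'$ has not been used above. That of $g'$ is needed only on a ball of $L^2(\Omega)$ containing $y(t)$, $Y_h(t)$ and $(y+z)(t)$. This ball can be fixed in terms of bounds for $f,\hat f,y_0,Y^0$: comparison of the discrete cost with that of the control $\alpha$ bounds $\|U_h\|$, and the energy estimates then bound the three states in $L^\infty(0,T;L^2(\Omega))$. Thus Lipschitz continuity on bounded sets suffices, with $C$ depending also on these data bounds.

## 4. Error Estimates for the Space-Time Scheme

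Now $\tau$ and $l$ range over the elements and faces of the state mesh of $Q$, and $\mathbf n_x$ is the spatial part of a unit normal to $l$. No further lemma is required.

**Theorem 4.1.** *Under the assumptions of Section 2, the solutions of (2.3) and (2.5) satisfy*
$$
\|u_h-u\|^2+\|y_h-y\|^2+\|p_h-p\|^2\le C\sum_{i=1}^6\tilde\eta_i^2 .
$$
*Here $r=j'(u_h)+B^*p_h$, $G=\{u_h>\alpha\}\cup\{r<0\}$, and*
$$
\begin{aligned}
\tilde\eta_1^2&=\|r\|_G^2\ \le\ \|j'(u_h)+B^*p_h\|_{Q_U}^2,\\
\tilde\eta_2^2&=\sum_\tau h_\tau^2\|\partial_tp_h+\operatorname{div}(A^*\nabla p_h)+g'(y_h)\|_\tau^2,\\
\tilde\eta_3^2&=\sum_\tau h_\tau^2\|\partial_ty_h-\operatorname{div}(A\nabla y_h)-f-Bu_h\|_\tau^2,\\
\tilde\eta_4^2&=\sum_lh_l\big(\|[A\nabla y_h\cdot\mathbf n_x]\|_l^2+\|[A^*\nabla p_h\cdot\mathbf n_x]\|_l^2\big),\\
\tilde\eta_5^2&=\sum_{l\subset\{t=T\}}h_l\|p_h\|_l^2,\qquad
\tilde\eta_6^2=\sum_{l\subset\{t=0\}}h_l\|y_h-y_0\|_l^2 .
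\end{aligned}
$$

*Proof.* Apply Lemma 3.1 with $\bar p=p_h$. A function $v\in\mathcal H$ vanishes on the lateral boundary of $Q$, and $\mathbf n_x=0$ on the top and bottom. Hence (2.2) and Green's formula give
$$
\begin{aligned}
R_y(v)={}&\sum_\tau(\partial_ty_h-\operatorname{div}(A\nabla y_h)-f-Bu_h,v)_\tau\\
&+\sum_l([A\nabla y_h\cdot\mathbf n_x],v)_l+(y_h(0)-y_0,v(0))_\Omega,\\
R_p(v)={}&-\sum_\tau(\partial_tp_h+\operatorname{div}(A^*\nabla p_h)+g'(y_h),v)_\tau\\
&+\sum_l([A^*\nabla p_h\cdot\mathbf n_x],v)_l+(p_h(T),v(T))_\Omega .
\end{aligned}
$$
Both functionals vanish on $W^h$ by (2.5). Lemma 3.2 with $D=Q$ and $s=1$ gives $\|R_y\|_*+\|R_p\|_*\le C(\tilde\eta_2+\dots+\tilde\eta_6)$. $\square$

## 5. Localization of the Control Indicator

Let $q=j'(\alpha)+B^*p_h$ for the space-time scheme and $q=j'(\alpha)+B^*\tilde P_h$ for the backward Euler scheme. We now replace $G$ by the approximate non-contact set $\{q\le0\}$ of [9]. For this we assume that, on every control element $\tau$ (at each time, for the backward Euler scheme),
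$$
|q(\xi)-q(\xi')|\le M\,\frac{|\xi-\xi'|}{h_\tau}\max_\tau|q|\qquad\forall\xi,\xi'\in\tau, \tag{5.1}
$$
with a fixed $M$.

By the polynomial inverse inequality, (5.1) holds whenever $q$ is a polynomial of fixed degree on each control element. It also holds if $B$ is the identity or extension by zero, and each control element is either contained in a state element or is a union of state elements of comparable diameter. For locally nested meshes, this comparability is the size condition $h_{\tau_U}\le Ch_\tau$ of [9].

**Lemma 5.1.** *Let $\tau$ be a closed $d$-simplex, let $q$ satisfy (5.1), and let $v\ge\alpha$ be affine on $\tau$ with $v\not\equiv\alpha$. If $r=j'(v)-j'(\alpha)+q$ satisfies $\int_\tau r(v-\alpha)=0$, then*
$$
\|r\|_\tau\le C\|r\|_{\tau\cap\{q\le0\}},
$$
*where $C$ depends only on $d$, $M$ and $L/c_0$.*

*Proof.* Put $w=c_0(v-\alpha)$, $\omega=\max_\tau w>0$, $\mu=\max_\tau|r|$ and $\Lambda=(M+1)L/c_0\ge1$. We have $w\le r-q\le(L/c_0)w$. Thus $r_-=\max(-r,0)$ vanishes where $q>0$, and $\max_\tau|q|\le\mu+(L/c_0)\omega$. On any segment in $\tau$, parametrized affinely over $[0,1]$, the slope of $w$ is at most $\omega$ in absolute value. By (5.1), $r$ is Lipschitz in this parameter with constant $\Lambda(\mu+\omega)$.

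*Case 1: $\omega\le4\mu$.* We argue as in the usual proof of an $L^\infty$–$L^1$ inverse inequality. Choose $\xi_0$ with $|r(\xi_0)|=\mu$, and let $\theta=1/(10\Lambda)$. At the point $\xi_0+\theta(\xi-\xi_0)$, where $\xi\in\tau$, we have $|r|\ge\mu/2$ and $w\ge\theta w(\xi)$. Using $\int_\tau w\ge\omega|\tau|/(d+1)$ and $\int_\tau rw=0$, we find
$$
\frac{\theta^{d+1}}{2(d+1)}\,\mu\,\omega|\tau|\le\int_\tau|r|w=2\int_\tau r_-w\le2\omega|\tau|^{1/2}\|r_-\|_\tau .
$$
Hence $\|r\|_\tau\le\mu|\tau|^{1/2}\le C\|r_-\|_\tau$, which suffices.

*Case 2: $\omega>4\mu$.* Choose a vertex $\xi_0$ with $w(\xi_0)=\omega$. For $\xi$ in the opposite face, consider the segment $\xi_0+s(\xi-\xi_0)$, $0\le s\le1$. Along it, $w(s)\ge\omega(1-s)$.

Suppose that $q>0$ somewhere on the segment, and put
$$
s_0=\inf\{s:q(s)>0\},\qquad\delta=1-s_0>0,\qquad r_0=r(s_0).
$$
Since $q(s_0)\ge0$, we have $\mu\ge r_0\ge\omega\delta$. So $\delta<1/4$, and the Lipschitz constant of $r$ is at most $2\Lambda\omega\le2\Lambda r_0/\delta$. Consequently $|r|\le3\Lambda r_0$ on $[s_0,1]$. On the interval $[s_0-\delta/(4\Lambda),s_0)\subset[1/2,1]$ we have $r\ge r_0/2$ and $q\le0$. It follows that
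$$
\int_{\{q>0\}}r^2s^{d-1}\,ds\le9\Lambda^2r_0^2\delta\le C\int_{\{q\le0\}}r^2s^{d-1}\,ds .
$$
The inequality between the two integrals is trivial if $q\le0$ on the whole segment. The volume element of $\tau$ is a constant multiple of $s^{d-1}ds\,d\xi$, so integration over $\xi$ completes the proof. $\square$

**Theorem 5.1.** *Assume (5.1) in addition to the assumptions of Section 2. Then Theorems 3.1 and 4.1 hold with $\eta_1$ and $\tilde\eta_1$ replaced by $\|r\|_{\{q\le0\}}$, and with $C$ depending also on $M$.*

*Proof.* Consider a control element $\tau$ of the space-time scheme. If $u_h\equiv\alpha$ on $\tau$, then $r=q$ there, so $G\cap\tau\subset\{q\le0\}$. Otherwise, the admissible choices $v=u_h\pm(u_h-\alpha)\mathbf 1_\tau$ in (2.5) give $\int_\tau r(u_h-\alpha)=0$, and Lemma 5.1 applies. Summing over $\tau$ gives $\|r\|_G^2\le C\|r\|_{\{q\le0\}}^2$. For the backward Euler scheme, argue in the same way at each time using (2.4), and integrate in time. $\square$

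If $j'$ is only locally Lipschitz, the same proof applies with its Lipschitz constant on the interval between $\alpha$ and the maximum of the discrete control.

The following example shows that boundedness of $B$ alone does not give Theorem 5.1, even when the two meshes coincide.

**Example 5.1.** Take $\Omega=\Omega_U=(0,1)$, $T=1$, $A=1$, $\alpha=0$, $j(s)=s^2/2$ and $g(y)=\|y\|_\Omega^2/2$. Let
$$
\phi=x-2x^3+x^4,\qquad\sigma=\operatorname{sign}(\tfrac12-x),\qquad Bv=\frac{(v,\sigma)_\Omega}{\|\phi\|_\Omega^2}\,\phi .
$$
Start from a square grid on $Q$ of small size $h$, with $1/h$ an even integer. Move the line $x=\frac12$ to $x=\frac12-h^{3/2}$, and cut each rectangle along a diagonal. On this mesh use states of degree five and piecewise constant controls.

Both $\phi$ and $\phi''$ vanish at $0$ and $1$. Hence
$$
p_h=(1-t)\phi,\qquad y_h=-\partial_tp_h-\partial_x^2p_h
$$
belong to $W^h$, and $q=B^*p_h=(1-t)\sigma$. Let $u_h$ be the positive part of the elementwise mean of $-q$. Put $y_0=y_h(0)$ and $f=\partial_ty_h-\partial_x^2y_h-Bu_h$. Of the data, only $f$ depends on $h$, and it is uniformly bounded. The triple solves (2.5), and $\tilde\eta_2=\dots=\tilde\eta_6=0$.

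The strip $\Sigma=(\frac12-h^{3/2},\frac12)\times(0,1)$ occupies a fraction $O(h^{1/2})$ of each triangle that it meets. Thus $u_h=1-t+O(h^{1/2})$ in the column containing $\Sigma$, while $u_h=1-t+O(h)$ to the right of that column. Therefore
$$
\|r\|_{\{q\le0\}}^2\le Ch^2,\qquad\|u_h\|_\Sigma^2\ge ch^{3/2}.
$$
On $\Sigma$ we have $B^*p_h\ge0$, so $u=\max(0,-B^*p)\le|B^*(p_h-p)|$ there. It follows that
$$
\|u_h-u\|^2+\|p_h-p\|^2\ge c\|u_h\|_\Sigma^2\ge ch^{3/2}.
$$
The ratio of the error to the localized estimator is therefore unbounded as $h\to0$. Theorem 4.1 still applies to this example.
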